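# The Variance of Hard Parameter Sharing under Covariate Shift via Expected Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Yang, Zhang, Wu, Su, and Ré on transfer learning under covariate shift. It estimates the trace of the inverse of a weighted sum of two independent sample covariance matrices, uniformly over all weights. Their proof develops a local law for this sum.

We give a short, self-contained proof that works with the determinant instead. The expected determinant can be computed exactly, an elementary martingale shows that the log-determinant concentrates, and the theorem follows by differentiation. The only concentration input is the variance of a quadratic form. The argument also gives a stronger result: four moments suffice, and the moment-dependent loss in the convergence rate disappears.

## 1 Introduction

How much does the variance of least squares drop when we add a second dataset whose covariates follow a different distribution? Yang et al. (2021, Theorem 3.1) answer this question with a formula in the two sample sizes and the singular values of a covariate shift matrix. The formula is simple, but their error bound comes from a local law in random matrix theory. This paper proves the full theorem by elementary means.

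### 1.1 Setup and a motivating example

Let $X^{(1)}\in\mathbb R^{n_1\times p}$ and $X^{(2)}\in\mathbb R^{n_2\times p}$ be the covariates of a source task and a target task, with population covariances $\Sigma^{(1)}$ and $\Sigma^{(2)}$. Let $n=n_1+n_2$, and let $\sigma^2$ be the noise variance. The hard parameter sharing estimator gives the source a weight $a\in\mathbb R$. The variance part of its excess risk is

$$
L_{\mathrm{Var}}(a)=\sigma^2\operatorname{Tr}\Big[\Sigma^{(2)}\big(a^2(X^{(1)})^\top X^{(1)}+(X^{(2)})^\top X^{(2)}\big)^{-1}\Big].
$$

Since $a$ is learned from the data, an estimate must hold for all $a$ at once. To see why this is demanding, take $n_1=p$ and let $|a|$ grow with $p$. After division by $a^2$, we are inverting a vanishing perturbation of the Gram matrix of a square random matrix. The estimate must therefore resolve the spectrum near zero, a regime usually treated with local laws (e.g., Cacciapuoti et al., 2012).

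### 1.2 Summary of results

Assuming $\varphi>4$ moments, Yang et al. approximate $L_{\mathrm{Var}}(a)$ uniformly in $a$, with error $\sigma^2p^{1/2}n^{2/\varphi-3/2+c}$ for any $c>0$. Theorem 3.1 below gives the error $\sigma^2p^{1/2}n^{-3/2+c}$ under four moments. The proof has three parts.

- We compare the logarithm of the expected determinant with the minimum of an explicit function of two variables. Its stationarity conditions are the equations of Yang et al. (Proposition 4.1).
- We reveal the samples one at a time and track the conditional expectation of the determinant. The variances of the relative increments are bounded by a harmonic series, for every weight $a$ (Proposition 4.2).
- We differentiate the resulting approximation of the log-determinant. One application of Taylor's theorem gives the rate uniformly over a polynomial range of weights, and monotonicity covers the rest (Section 5).

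The proof needs no truncation, fluctuation averaging, net argument, or stability analysis of perturbed fixed-point equations. It uses no random matrix theorem as a black box.

### 1.3 Related work

**Sample covariance matrices under covariate shift.** Yang et al. (2021) build on the local laws of Bloemendal et al. (2014) and Knowles and Yin (2017). Their journal version (Yang et al., 2025) keeps this method and states the case $a=1$; see Remark 5.1. Deterministic equivalents for resolvents and log-determinants appear in Hachem et al. (2007) and, for sums of Gram matrices, in Couillet et al. (2011). Our function $\Phi$ is of this known type.

The closest alternative we know is the leave-one-out analysis of Louart (2026). It allows heterogeneous covariances and gives the relative rate $(np)^{-1/2}$ at a fixed ridge and bounded weight. Stark and Dörnemann (2026) obtain this rate for one population in proportional dimensions. Both works keep the spectral parameter away from $[0,\infty)$, and Louart's bound grows with the traces of the covariances. They therefore do not give the theorem, which has zero ridge and unbounded weight. Çakmak and Opper (2026) treat Haar-rotated sums of well-conditioned matrices.

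**Expected determinants.** Identity (4.1) and the preservation of real stability under the operators in it are taken from Marcus et al. (2015). The lower bound in Proposition 4.1 is a form of the capacity inequality of Gurvits (2008); see also Gurvits and Leake (2018). Row-by-row martingales for log-determinants go back to Girko (1979). Friedland et al. (2004) compare random determinants with their means to analyze permanent estimators. We have not found the increment bound of Proposition 4.2, or its use for the present problem, in earlier work.

**Other tools.** Lemma 2.3 combines the column-distance identity used by Tao and Vu (2010) with a potential argument in the spirit of Srivastava and Vershynin (2013). Section 5 uses the tensor power trick and an elementary interpolation inequality of Gagliardo–Nirenberg type. We prove each in the form needed.

### 1.4 Organization

Section 2 gives the model and the basic estimates. Section 3 states the results on the variance and the log-determinant. Sections 4 and 5 prove them, and Section 6 concludes.

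## 2 Preliminaries

### 2.1 Data model

**Assumption 2.1 (Data model).** Fix $0<\tau<1$ and $\nu\geq3$.

(i) $X^{(i)}=Z^{(i)}(\Sigma^{(i)})^{1/2}$, where $\Sigma^{(i)}$ is deterministic and symmetric with eigenvalues in $[\tau,\tau^{-1}]$.

(ii) $Z^{(1)}$ and $Z^{(2)}$ are independent. Each has i.i.d. real entries with mean zero, variance one, and fourth moment at most $\nu$. Their laws may depend on $p$.

(iii) $n_2\geq(1+\tau)p$ and $\tau\leq n_1/n_2\leq\tau^{-1}$.

These conditions follow from Assumption 2.1 of Yang et al. (2021), which also requires $\varphi>4$ moments and a polynomial upper bound on $n$.

Constants $C$ depend only on $\tau$, $\nu$, and a fixed integer $m\geq2$ chosen at the end. We write $\xi=\mathrm O_{\mathbb P}(y)$ if, for each $\eta>0$, we have $\mathbb P(|\xi|>C_\eta y)\leq\eta$ for $p\geq p_\eta$. Here $C_\eta$ and $p_\eta$ depend only on $\eta,\tau,\nu,m$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $p\to\infty$.

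### 2.2 The variance as a derivative

Let $M=(\Sigma^{(1)})^{1/2}(\Sigma^{(2)})^{-1/2}$. Its singular values $\lambda_1,\dots,\lambda_p$ lie in $[\tau,\tau^{-1}]$. For $t,s\geq0$, define

$$
S_1=M^\top (Z^{(1)})^\top Z^{(1)}M,\qquad S_2=(Z^{(2)})^\top Z^{(2)},\qquad F(t,s)=\log\det(tS_1+S_2+s\,\mathrm{Id}).
$$

When $S_2$ is invertible, put

$$
V(t):=\partial_sF(t,0)=\operatorname{Tr}(tS_1+S_2)^{-1},\qquad K(t):=t\,\partial_tF(t,0)=\operatorname{Tr}\big[tS_1(tS_1+S_2)^{-1}\big].
$$

Conjugating by $(\Sigma^{(2)})^{-1/2}$ shows that $L_{\mathrm{Var}}(a)=\sigma^2V(a^2)$.

Next we define the deterministic counterpart of $F$. Set $\Gamma_1=tM^\top M$, $\Gamma_2=\mathrm{Id}$, and $\psi(x)=x-1-\log x$. Let

$$
P(b)=\det(s\,\mathrm{Id}+b_1\Gamma_1+b_2\Gamma_2)=\prod_{j=1}^p(s+t\lambda_j^2b_1+b_2),
$$

$$
\Phi(t,s)=\min_{b_1,b_2>0}\Big\{\log P(b)+n_1\psi(b_1/n_1)+n_2\psi(b_2/n_2)\Big\}.\tag{2.1}
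$$

In the coordinates $w_i=\log b_i$, the term $\log P$ is convex and at least $pw_2$. The other terms equal $\sum_i(e^{w_i}-n_iw_i)$ plus a constant. So the objective has a positive definite Hessian, and it is coercive because $n_2>p$. Its minimizer is therefore the unique positive solution of the stationarity equations

$$
b_i\big(1+\operatorname{Tr}[\Gamma_iQ]\big)=n_i\quad(i=1,2),\qquad Q:=(s\,\mathrm{Id}+b_1\Gamma_1+b_2\Gamma_2)^{-1}.\tag{2.2}
$$

By the implicit function theorem, $\Phi$ is smooth on $[0,\infty)^2$. Differentiating (2.1) at its minimizer, with $s=0$, gives

$$
\bar V(t):=\partial_s\Phi(t,0)=\operatorname{Tr}Q,\qquad \bar K(t):=t\,\partial_t\Phi(t,0)=b_1\operatorname{Tr}[\Gamma_1Q].
$$

At $s=0$ we also have $\sum_ib_i\operatorname{Tr}[\Gamma_iQ]=p$. Hence (2.2) yields

$$
b_1=n_1-\bar K,\qquad b_2=n_2-p+\bar K,\qquad \bar V=\frac{p-\bar K}{n_2-p+\bar K}.\tag{2.3}
$$

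### 2.3 Quadratic forms and inverse moments

Let $z$ be a row or column of either $Z^{(i)}$. For a deterministic symmetric matrix $B$, we have $\mathbb E\,z^\top Bz=\operatorname{Tr}B$ and

$$
\operatorname{Var}(z^\top Bz)=\sum_jB_{jj}^2(\mathbb Ez_j^4-1)+2\sum_{j\neq k}B_{jk}^2\leq\nu\operatorname{Tr}B^2.\tag{2.4}
$$

**Lemma 2.2 (Ratios of quadratic forms).** *For $A,B\succeq0$ and $\theta>0$,*

$$
\mathbb E\,\frac{z^\top Az}{\theta+z^\top Bz}\geq\frac{\operatorname{Tr}A}{(1+\nu)(\theta+\operatorname{Tr}B)}.
$$

*Proof.* By Cauchy–Schwarz, the left side times $\mathbb E[z^\top Az\,(\theta+z^\top Bz)]$ is at least $(\operatorname{Tr}A)^2$. By Cauchy–Schwarz and (2.4), $\mathbb E[z^\top Az\cdot z^\top Bz]\leq(1+\nu)\operatorname{Tr}A\operatorname{Tr}B$. ∎

The next lemma is all we need to know about small eigenvalues.

**Lemma 2.3 (Inverse moments).** *Under Assumption 2.1, $S_2$ is invertible w.h.p., and $\operatorname{Tr}S_2^{-m}=\mathrm O_{\mathbb P}(p/n^m)$ for each fixed integer $m\geq2$.*

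*Proof.* Let $z_1,\dots,z_{n_2}$ be the rows of $Z^{(2)}$. Let $\ell=\lfloor(n_2-p)/m\rfloor$, so that $\ell\geq n/C$ for large $p$. Define

$$
G_k=\Big(\mathrm{Id}+\sum_{l\leq k}z_lz_l^\top\Big)^{-1},\qquad Y_j=\operatorname{Tr}G_{p+j\ell}^{\,j}.
$$

We show by induction that $Y_j=\mathrm O_{\mathbb P}(p/n^j)$ for $1\leq j\leq m$.

For $j=1$, consider the first $p+\ell$ rows. Let $\Delta$ be the squared distance from column $l$ to the span of the other columns. Then

$$
1/(G_{p+\ell})_{ll}=\min_{w:\,w_l=1}w^\top G_{p+\ell}^{-1}w\geq1+\Delta.
$$

Given the other columns, $\Delta$ is the quadratic form of a projection of rank $\rho\geq\ell$. By (2.4) and Chebyshev's inequality, $\Delta<\rho/2$ has conditional probability at most $4\nu/\rho$. Thus $\mathbb EY_1\leq(2+4\nu)p/\ell$.

For the induction step, note that $G_{k+1}\preceq G_k$. If $w$ is a unit eigenvector of $G_{k+1}$ with eigenvalue $\mu$, Jensen's inequality gives $w^\top G_k^{j-1}w\geq(w^\top G_kw)^{j-1}\geq\mu^{j-1}$. Together with the Sherman–Morrison formula, this gives

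$$
\operatorname{Tr}G_{k+1}^j\leq\operatorname{Tr}[G_k^{j-1}G_{k+1}]=\operatorname{Tr}G_k^j-\frac{z_{k+1}^\top G_k^{j+1}z_{k+1}}{1+z_{k+1}^\top G_kz_{k+1}}.
$$

Sum over $p+j\ell\leq k<p+(j+1)\ell$ and apply Lemma 2.2 conditionally to each term. In this range $\operatorname{Tr}G_k\leq Y_1$ and $\operatorname{Tr}G_k^{j+1}\geq Y_{j+1}$, so

$$
\mathbb E[Y_{j+1}\mid z_1,\dots,z_{p+j\ell}]\leq(1+\nu)(1+Y_1)\,Y_j/\ell.
$$

The conditional Markov inequality completes the induction.

Finally, $\operatorname{Tr}(\mathrm{Id}+S_2)^{-m}\leq Y_m$, which tends to zero in probability. So w.h.p. $S_2\succeq\mathrm{Id}$, and then $\operatorname{Tr}S_2^{-m}\leq2^mY_m$. ∎

## 3 Precise asymptotics under covariate shift

### 3.1 The variance

**Theorem 3.1 (Variance estimate under four moments).** *Suppose Assumption 2.1 holds, and fix $c>0$. Then w.h.p., simultaneously for all $a\in\mathbb R$,*

$$
\left|L_{\mathrm{Var}}(a)-\frac{\sigma^2}{n}\operatorname{Tr}\big(\alpha_1a^2M^\top M+\alpha_2\mathrm{Id}\big)^{-1}\right|\leq\frac{n^{-1/2+c}}{p^{1/2}}\cdot\frac{p\sigma^2}{n},\tag{3.1}
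$$

*where $(\alpha_1,\alpha_2)$ is the unique positive solution of*

$$
\alpha_1+\alpha_2=1-\frac pn,\qquad \alpha_1+\frac1n\sum_{j=1}^p\frac{(a\lambda_j)^2\alpha_1}{(a\lambda_j)^2\alpha_1+\alpha_2}=\frac{n_1}{n}.\tag{3.2}
$$

Theorem 3.1 of Yang et al. (2021) follows, since its right side is that of (3.1) multiplied by $n^{2/\varphi}$.

Put $s=0$, $t=a^2$, and $b_i=n\alpha_i$. Then the equations in (3.2) are, respectively, the sum of the two equations in (2.2) and the first of them. This proves existence and uniqueness. It also identifies the left side of (3.1) as $\sigma^2|V(t)-\bar V(t)|$.

**Illustrative example.** If $M=\mathrm{Id}$, then (2.2) reduces to

$$
\frac{n_1t\bar V}{1+t\bar V}+\frac{n_2\bar V}{1+\bar V}=p.
$$

At $t=1$ this gives the familiar value $\bar V=p/(n-p)$. For the example of Section 1.1 with $n_1=p$ and $n_2=2p$, it gives $\bar V\sim1/(\sqrt2\,|a|)$ as $|a|\to\infty$. So (3.1) determines the leading order of the variance for $|a|$ almost as large as $n$.

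### 3.2 The log-determinant

We derive Theorem 3.1 from the following nonasymptotic bound.

**Theorem 3.2 (Log-determinant estimate).** *Suppose parts (i) and (ii) of Assumption 2.1 hold, with $n_1\geq1$ and $n_2>p$. For $t\geq0$ and $s>0$, set*

$$
L=1+\log\Big(1+\frac{\operatorname{Tr}\Gamma_1+\operatorname{Tr}\Gamma_2}{s}\Big),\qquad \delta=L\sum_{i=1}^2\frac{p}{n_i}\log(en_i).
$$

*Then $\mathbb E|F(t,s)-\Phi(t,s)|\leq C(\delta+\sqrt\delta)$.*

The weight $t$ and the ridge $s$ enter only through a logarithm. For this reason, the example of Section 1.1 needs no special treatment. The proof of Theorem 3.2 is in Section 4, and that of Theorem 3.1 is in Section 5.

## 4 Proof of the log-determinant estimate

Let $R_1=\sqrt t\,M^\top$ and $R_2=\mathrm{Id}$, so that $R_iR_i^\top=\Gamma_i$. List the rows of $Z^{(1)}$ and then those of $Z^{(2)}$ as $z_1,\dots,z_n$. Put $x_k=R_iz_k$ when row $k$ belongs to task $i$. Then $F(t,s)=\log\det H$, where

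$$
H=s\,\mathrm{Id}+\sum_{k=1}^nx_kx_k^\top.
$$

Write $\partial_\Gamma$ for the derivative of a function of a matrix in the direction $\Gamma$. The identity $\det(A+xx^\top)=\det A+x^\top\operatorname{adj}(A)x$ gives

$$
\mathbb E\det(A+xx^\top)=(1+\partial_\Gamma)\det A\qquad\text{whenever }\mathbb E\,xx^\top=\Gamma.\tag{4.1}
$$

This is an identity of polynomials in $A$, so it can be iterated over independent vectors. Writing $\partial_i=\partial/\partial b_i$, we obtain

$$
\mathbb E\det H=(1+\partial_1)^{n_1}(1+\partial_2)^{n_2}P\,\big|_{b=0}.\tag{4.2}
$$

### 4.1 The expected determinant

**Proposition 4.1 (Location of the mean).** $0\leq\log\mathbb E\det H-\Phi(t,s)\leq\delta$.

*Proof. Lower bound.* Call a polynomial $U(b_1,b_2)$ *admissible* if it has nonnegative coefficients, a positive constant term, and no zeros in $\mathcal H=\{\operatorname{Im}b_1>0,\ \operatorname{Im}b_2>0\}$. The product formula shows that $P$ is admissible.

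Let $U$ be admissible and put $y=\partial_iU/U$. Factoring $U$ in the variable $b_i$ shows that, at each point of $\mathcal H$, $y$ is a sum of terms $1/(b_i-\zeta)$ with $\operatorname{Im}\zeta\leq0$. So either $y=0$ or $\operatorname{Im}y<0$ there. This has two consequences.

- The polynomial $(1+\partial_i)U=(1+y)U$ is admissible.
- At a real point $b\geq0$, continuity gives $\operatorname{Im}y(b+\sqrt{-1}\,\varepsilon e_i)\leq0$ for small $\varepsilon>0$. Hence $\partial_iy(b)\leq0$, that is, $\log U$ is concave in $b_i$.

At a real point $b\geq0$, set $\gamma=1/(1+y(b))>0$. Then $\log(1+y(b))=\gamma y(b)+\psi(\gamma)$, and concavity gives

$$
\log\big[(1+\partial_i)U\big](b)\geq\log U(b+\gamma e_i)+\psi(\gamma).
$$

Use this inequality to remove the $n$ operators in (4.2) one at a time, starting from $b=0$. We end at a point $b$ whose coordinate $b_i$ is a sum of $n_i$ positive steps $\gamma_k$. Since $\psi$ is convex,

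$$
\log\mathbb E\det H\geq\log P(b)+\sum_{k=1}^n\psi(\gamma_k)\geq\log P(b)+\sum_in_i\psi(b_i/n_i)\geq\Phi(t,s).
$$

*Upper bound.* Now let $b$ be the minimizer in (2.1). By (2.2), $b_i\leq n_i$. The operation in (4.2) replaces the $k$-th power of the $i$-th variable by $(n_i)_k=n_i(n_i-1)\cdots(n_i-k+1)$. This vanishes for $k>n_i$. For $k\leq n_i$,

$$
\log\frac{(n_i)_k}{b_i^k}\leq\sum_{l=1}^{n_i}\log_+\frac l{b_i}\leq\log\frac{n_i}{b_i}+\int_{b_i}^{n_i}\log\frac x{b_i}\,dx=\log\frac{n_i}{b_i}+n_i\psi(b_i/n_i).
$$

Since $P$ has nonnegative coefficients, $\log\mathbb E\det H\leq\Phi+\sum_i\log(n_i/b_i)$.

Equation (2.2) gives $n_i-b_i\leq p$ and $n_i/b_i\leq1+\operatorname{Tr}\Gamma_i/s$. Using $x\log(1/x)\leq1-x$ at $x=b_i/n_i$, we conclude that

$$
\log\frac{n_i}{b_i}\leq\Big(1-\frac{b_i}{n_i}\Big)\Big(1+\log\frac{n_i}{b_i}\Big)\leq\frac{p}{n_i}\,L.\qquad∎
$$

### 4.2 The determinant martingale

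We use two scalar inequalities, valid for $r>0$:

$$
\psi(r)\leq(r-1)^2\big(1+\log_+(1/r)\big),\qquad|\log r|\leq\psi(r)+\sqrt{2\psi(r)}.\tag{4.3}
$$

For $r\geq1$, they follow from $\frac12\log^2r\leq\psi(r)\leq\frac12(r-1)^2$. For $r<1$, they follow from $\psi(r)=\sum_{k\geq2}(1-r)^k/k$ and $|\log r|=\psi(r)+1-r$.

**Proposition 4.2 (Gap in Jensen's inequality).** $\log\mathbb E\det H-\mathbb E\log\det H\leq2\nu(1+\nu)\,\delta$.

*Proof.* Let $\mathbb E_k$ denote expectation given $z_1,\dots,z_k$. Put $D_k=\mathbb E_k\det H\geq s^p$ and $r_k=D_k/D_{k-1}$. Since $\mathbb Er_k=1$,

$$
\log\mathbb E\det H-\mathbb E\log\det H=-\sum_k\mathbb E\log r_k=\sum_k\mathbb E\,\psi(r_k).\tag{4.4}
$$

Suppose row $k$ is the $j$-th row of task $i$, and let $q=n_i-j+1$. The matrix $H_-=H-x_kx_k^\top$ is independent of $z_k$. Therefore

$$
r_k=\theta+z_k^\top Bz_k,\qquad\theta=\frac{\mathbb E_{k-1}\det H_-}{D_{k-1}},\qquad B=\frac{R_i^\top\,\mathbb E_{k-1}[\operatorname{adj}H_-]\,R_i}{D_{k-1}}\succeq0,
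$$

and $\theta+\operatorname{Tr}B=1$. Since $H_-\succeq s\,\mathrm{Id}$, we have $\operatorname{Tr}B\leq\theta\operatorname{Tr}\Gamma_i/s$. Thus $1/r_k\leq1/\theta\leq1+\operatorname{Tr}\Gamma_i/s$. By (4.3) and (2.4),

$$
\mathbb E_{k-1}\psi(r_k)\leq\nu L\operatorname{Tr}B^2\leq\nu L\,\|B\|\operatorname{Tr}B.\tag{4.5}
$$

We bound $\|B\|$ using the unrevealed rows, and $\operatorname{Tr}B$ using the revealed ones.

*Claim 1: $\|B\|\leq1/q$.* Let $w$ be a deterministic unit vector and $y=R_iw$, so that $\Gamma_i-yy^\top\succeq0$. Let $A$ be $H$ with the last $q$ rows of task $i$ removed. The determinant is affine in a rank-one direction, so $\partial_{yy^\top}^2\det=0$. The binomial theorem gives

$$
\big(1+\partial_{\Gamma_i-yy^\top}\big)^q\det A=(1+\partial_{\Gamma_i})^q\det A-q\,\partial_{yy^\top}(1+\partial_{\Gamma_i})^{q-1}\det A.
$$

By (4.1), the left side is the expected determinant of a positive definite matrix, so it is nonnegative. The right side is the average of $\det H-q\,y^\top\operatorname{adj}(H_-)y$ over the $q$ removed rows. Applying $\mathbb E_{k-1}$ gives $q\,w^\top Bw\leq1$.

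*Claim 2: $\mathbb E\operatorname{Tr}B\leq(1+\nu)p/j$.* Let $H'\preceq H$ be $s\,\mathrm{Id}$ plus the contributions of the first $j$ rows of task $i$. Then

$$
x_k^\top\operatorname{adj}(H_-)x_k=\det H-\det H_-=\det H\cdot x_k^\top H^{-1}x_k\leq\det H\cdot x_k^\top(H')^{-1}x_k.
$$

The last factor is determined by $z_1,\dots,z_k$. Applying $\mathbb E_k$ and dividing by $D_k$ gives

$$
\frac{z_k^\top Bz_k}{\theta+z_k^\top Bz_k}\leq x_k^\top(H')^{-1}x_k.
$$

By Lemma 2.2, the left side has mean at least $\mathbb E\operatorname{Tr}B/(1+\nu)$. The $j$ rows in $H'$ are exchangeable, so the right side has mean $j^{-1}\mathbb E\operatorname{Tr}[(H'-s\,\mathrm{Id})(H')^{-1}]\leq p/j$.

Inserting both claims into (4.5), we bound (4.4) by

$$
\nu(1+\nu)L\sum_{i=1}^2\sum_{j=1}^{n_i}\frac{p}{j(n_i+1-j)}=\nu(1+\nu)L\sum_{i=1}^2\frac{2p}{n_i+1}\sum_{j=1}^{n_i}\frac1j\leq2\nu(1+\nu)\,\delta.\qquad∎
$$

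*Proof of Theorem 3.2.* Let $r=\det H/\mathbb E\det H$. Proposition 4.2 says that $\mathbb E\psi(r)\leq C\delta$. By (4.3) and Jensen's inequality, $\mathbb E|\log r|\leq C(\delta+\sqrt\delta)$. By Proposition 4.1, $|F-\Phi|\leq|\log r|+\delta$. ∎

## 5 Proof of the variance estimate

Fix an integer $m\geq2$ with $m>8/c$. On the rectangle $\mathcal R=[-4\log n,\,4\log n+1]\times[0,1]$, define

$$
f(u,v)=F(e^u,nv),\qquad\bar f(u,v)=\Phi(e^u,nv).
$$

For $(u,v)\in\mathcal R$ with $v>0$, Assumption 2.1 gives $L\leq C\log(n/v)$ and $\delta\leq C(p/n)\log^2(n/v)$. Integrating Theorem 3.2 yields

$$
\mathbb E\int_{\mathcal R}|f-\bar f|\leq C\sqrt{p/n}\,\log^3n.\tag{5.1}
$$

To differentiate this estimate, we need only crude bounds on higher derivatives. Write $[g]_m$ for the largest absolute value on $\mathcal R$ of an $m$-th order partial derivative of $g$.

**Step 1: $[f]_m=\mathrm O_{\mathbb P}(p)$.** Work on the event that $S_2$ is invertible. Let $G=(e^uS_1+S_2+nv\,\mathrm{Id})^{-1}$ and $A=G^{1/2}e^uS_1G^{1/2}$, so that $0\preceq A\preceq\mathrm{Id}$. We have

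$$
\partial_uf=\operatorname{Tr}A,\qquad\partial_vf=\operatorname{Tr}(nG),\qquad\partial_uG=-Ge^uS_1G,\qquad\partial_vG=-nG^2.
$$

So each $m$-th derivative of $f$ is a signed sum of at most $C$ traces of products of at most $m$ factors, each equal to $A$ or $nG$. By Hölder's inequality for traces, a product with $j$ factors $nG$ has trace at most

$$
\operatorname{Tr}(nG)^j\leq p+\operatorname{Tr}(nG)^m\leq p+n^m\operatorname{Tr}S_2^{-m}
$$

in absolute value. Lemma 2.3 gives the claim.

**Step 2: $[\bar f]_m\leq Cp$.** Hold $p,n_1,n_2,M$ fixed. Consider the model with Gaussian entries and parameters $Np$, $Nn_1$, $Nn_2$, $\Sigma^{(i)}\otimes\mathrm{Id}_N$. It satisfies Assumption 2.1 with the same constants. Denote its two functions by $f_N$ and $\bar f_N$, and restrict them to $\mathcal R$.

Substituting $b\mapsto Nb$ in (2.1) shows that $\bar f_N=N\bar f+Np\log N$. By (5.1) for the enlarged model,

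$$
g_N:=N^{-1}f_N-p\log N\longrightarrow\bar f\quad\text{in }L^1(\mathcal R),\text{ in probability, as }N\to\infty.
$$

By Step 1, $[g_N]_m\leq Cp$ with probability at least $1/2$ for all large $N$. We can therefore choose realizations of $g_N$ that satisfy this bound and converge to $\bar f$ in $L^1(\mathcal R)$.

Let $D$ be an $m$-th order partial derivative, and let $\chi$ be a test function supported in the interior of $\mathcal R$. Integrating by parts and passing to the limit gives $|\int\chi\,D\bar f|\leq Cp\int|\chi|$. Since $\bar f$ is smooth on $\mathcal R$, the claim follows.

**Step 3: weights in $[n^{-4},n^4]$.** For a smooth function $g$ and a square $\mathcal Q\subset\mathcal R$ of side $h\leq1$,

$$
\sup_{\mathcal Q}|\nabla g|\leq Ch^{-3}\Big(\int_{\mathcal R}|g|+h^m[g]_m\Big).\tag{5.2}
$$

Indeed, let $\pi$ be the Taylor polynomial of degree $m-1$ at a point of $\mathcal Q$. It has the same gradient as $g$ at that point, and $|g-\pi|\leq Ch^m[g]_m$ on $\mathcal Q$. All norms on polynomials of degree less than $m$ are equivalent. Rescaling the unit square therefore gives $\sup_{\mathcal Q}|\nabla\pi|\leq Ch^{-3}\int_{\mathcal Q}|\pi|$, which proves (5.2).

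Apply (5.2) with $g=f-\bar f$, $h=n^{-2/m}$, and $\mathcal Q=[u,u+h]\times[0,h]$, where $|u|\leq4\log n$. Its right side does not depend on $u$. Also, with $t=e^u$,

$$
\nabla g(u,0)=\big(K(t)-\bar K(t),\ n(V(t)-\bar V(t))\big).
$$

By (5.1), Steps 1 and 2, and $\log^3n\leq Cn^{1/m}$, we obtain

$$
\mathcal E:=\sup_{n^{-4}\leq t\leq n^4}\Big(|K(t)-\bar K(t)|+n|V(t)-\bar V(t)|\Big)=\mathrm O_{\mathbb P}\big(n^{7/m}\sqrt{p/n}\big).\tag{5.3}
$$

**Step 4: the remaining weights.** Let $d=\min(n_1,p)$. The matrix $A$ of Step 1 has rank at most $d$ and norm at most one, so $0\leq K\leq d$. Moreover, $(tS_1+S_2)^{-1}$ is nonincreasing in $t$, and $K(t)=p-\operatorname{Tr}[S_2(tS_1+S_2)^{-1}]$. Hence $K$ is nondecreasing and

$$
|V(t)-V(t')|\leq\|S_2^{-1}\|\,|K(t)-K(t')|.\tag{5.4}
$$

On the deterministic side, (2.3) and $n_2-p\geq n/C$ give $0\leq\bar K\leq d$ and

$$
|\bar V(t)-\bar V(t')|\leq\frac Cn\,|\bar K(t)-\bar K(t')|.\tag{5.5}
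$$

They also give, for $t\geq0$ and $t>0$ respectively,

$$
\bar K=\sum_j\frac{t\lambda_j^2b_1}{t\lambda_j^2b_1+b_2}\leq Cpt,\qquad(d-\bar K)^2\leq(n_1-\bar K)(p-\bar K)=\sum_j\frac{b_1b_2}{t\lambda_j^2b_1+b_2}\leq\frac{Cn^2}{t}.
$$

Thus $\bar K$ is within $C/n$ of $0$ on $[0,n^{-4}]$, and within $C/n$ of $d$ on $[n^4,\infty)$.

Let $t$ lie in one of these two intervals, and let $t'\in\{n^{-4},n^4\}$ be the corresponding endpoint. Then $|\bar K(t)-\bar K(t')|\leq C/n$. Since $K$ is nondecreasing with values in $[0,d]$, we also have $|K(t)-K(t')|\leq\mathcal E+C/n$. Combining (5.3)–(5.5),

$$
\sup_{t\geq0}|V(t)-\bar V(t)|\leq C\Big(\|S_2^{-1}\|+\frac1n\Big)\Big(\mathcal E+\frac1n\Big).
$$

Lemma 2.3 gives $\|S_2^{-1}\|\leq(\operatorname{Tr}S_2^{-m})^{1/m}=\mathrm O_{\mathbb P}(n^{1/m-1})$. Therefore

$$
\sup_{t\geq0}|V(t)-\bar V(t)|=\mathrm O_{\mathbb P}\big(p^{1/2}n^{-3/2+8/m}\big).
$$

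Since $8/m<c$, estimate (3.1) holds w.h.p. for all $a$. This proves Theorem 3.1. ∎

**Remark 5.1 (Small source samples).** Yang et al. (2025) fix $a=1$ and drop the lower bound on $n_1/n_2$. The proof covers this variant too, since that bound was used only to obtain (5.1).

For the source task, Section 4 shows that $\operatorname{Tr}B$ and $1-b_1/n_1$ are both at most $\min(1,\operatorname{Tr}\Gamma_1/s)$. So this minimum may replace $p/n_1$ in $\delta$. On $\mathcal R=[0,1]^2$ we then have $\delta+\sqrt\delta\leq C\sqrt{p/(nv)}\log^2(n/v)$, which integrates to (5.1). Steps 1–3 on this square give (3.1) at $a=1$.

## 6 Conclusions

We proved the covariate shift theorem of Yang et al. for all weights, under weaker assumptions and with a smaller error. Passing to the determinant makes the mean explicit and reduces the fluctuations to a harmonic sum. Differentiation then recovers the variance at the cost of a factor $n^c$.

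The argument concerns traces, and it does not recover the directional information in an anisotropic local law. It would be interesting to know whether expected determinants can also handle the bias of hard parameter sharing under simultaneous covariate and model shifts.

## References

A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability*, 19(33), 2014.

C. Cacciapuoti, A. Maltsev, and B. Schlein. Local Marchenko–Pastur law at the hard edge of sample covariance matrices. arXiv:1206.1730, 2012.

B. Çakmak and M. Opper. Inverse of a sum of random matrices: A dynamical mean-field approach. arXiv:2609.21140, 2026.

R. Couillet, M. Debbah, and J. W. Silverstein. A deterministic equivalent for the analysis of correlated MIMO multiple access channels. *IEEE Transactions on Information Theory*, 57(6), 2011.

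S. Friedland, B. Rider, and O. Zeitouni. Concentration of permanent estimators for certain large matrices. *Annals of Applied Probability*, 14(3), 2004.

V. L. Girko. The central limit theorem for random determinants. *Theory of Probability and Its Applications*, 24, 1979.

L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all. *Electronic Journal of Combinatorics*, 15, 2008.

L. Gurvits and J. Leake. Counting matchings via capacity preserving operators. arXiv:1804.04351, 2018.

W. Hachem, P. Loubaton, and J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Annals of Applied Probability*, 17(3), 2007.

A. Knowles and J. Yin. Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, 169, 2017.

C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644, revised version, 2026.

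A. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1), 2015.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 41(5), 2013.

T. Stark and N. Dörnemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

T. Tao and V. Vu. Random matrices: Universality of ESDs and the circular law. With an appendix by M. Krishnapur. *Annals of Probability*, 38(5), 2010.

F. Yang, H. R. Zhang, S. Wu, W. J. Su, and C. Ré. Analyzing information transfer from heterogeneous sources via precise high-dimensional asymptotics. Manuscript dated July 25, 2021.

F. Yang, H. R. Zhang, S. Wu, C. Ré, and W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *Journal of Machine Learning Research*, 26, 2025. arXiv:2010.11750.
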